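# ADAPTIVE ESTIMATORS OF A MEAN MATRIX: A SHORT PROOF OF RISK CONVERGENCE

Claude

*Autonomous unpublished manuscript*

**Abstract**

A $p\times q$ mean matrix $M$ is to be recovered from a noisy copy $X$. Beran (2008a) proved that the loss and the estimated risk of $XA$ approach its risk uniformly over bounded symmetric matrices $A$. He deduced that adaptive total least squares and adaptive total shrinkage attain their oracle risks asymptotically. This paper derives both theorems from one algebraic identity, the Cauchy–Schwarz inequality and the law of large numbers. The assumptions are the original ones: $q$ is fixed, $p^{-1}|M|^2$ is bounded, the error rows are i.i.d. with mean zero and covariance $\sigma^2I_q$, and the estimator of $\sigma^2$ is uniformly $L_1$-consistent. The identity also gives a finite-sample bound. It shows that the two adaptive estimators attain their oracle risks uniformly over all $M$, provided the variance estimator is $L_1$-consistent uniformly over all $M$.

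## 1 INTRODUCTION

Let $X$ be a $p\times q$ data matrix, $p\ge q$, of the form

$$X=M+E. \tag{1}$$

The matrix $M=[m_1,\dots,m_p]'$ is constant and unknown. The rows of $E=[e_1,\dots,e_p]'$ are independent, with mean zero and covariance $\sigma^2I$, where $I=I_q$. Write $\langle B,C\rangle=\operatorname{tr}(B'C)$ and $|B|^2=\langle B,B\rangle$. An estimator $\hat M$ has loss and risk

$$L(\hat M,M)=(pq)^{-1}|\hat M-M|^2,\qquad R(\hat M,M,\sigma^2)=\mathbb E\,L(\hat M,M). \tag{2}$$

Take singular value decompositions $M=\sum_j l_ju_jv_j'$ and $X=\sum_j\hat l_j\hat u_j\hat v_j'$, the second chosen measurably, with singular values in nonincreasing order. Given an estimator $\hat\sigma^2\ge0$ of $\sigma^2$, put

$$\pi_j=\frac{l_j^2}{p\sigma^2+l_j^2},\qquad \hat\pi_j=1-\frac{p\hat\sigma^2}{\hat l_j^2}, \tag{3}$$

with $\hat\pi_j=-\infty$ when $\hat l_j=0$. The total least squares (TLS) fit of order $k$ is $\hat M_{TLS}(k)=\sum_{j\le k}\hat l_j\hat u_j\hat v_j'$. The *adaptive total shrinkage* (TS) and *adaptive TLS* estimators of Beran (2008a) are

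$$\hat M_{TS}=\sum_{j:\hat\pi_j>0}\hat\pi_j\hat l_j\hat u_j\hat v_j',\qquad \hat M_{TLS}=\sum_{j:\hat\pi_j>1/2}\hat l_j\hat u_j\hat v_j'. \tag{4}$$

Suppose that $p\to\infty$ with $q$ fixed and $p^{-1}|M|^2$ bounded, that the error rows have a fixed common law, and that $\hat\sigma^2$ is uniformly $L_1$-consistent. Beran showed that the risks of the estimators (4) then differ by a uniformly vanishing amount from

$$r_{TS}=q^{-1}\sigma^2\sum_{j=1}^q\pi_j\qquad\text{and}\qquad r_{TLS}=q^{-1}\sum_{j=1}^q\min(\sigma^2,\,l_j^2/p) \tag{5}$$

respectively. Here $r_{TS}\le r_{TLS}$, and $r_{TLS}$ is asymptotically the least risk among the fits $\hat M_{TLS}(k)$.

These conclusions rest on his Theorems 4.1 and 4.2, which keep their numbers below. His proof of the first has four stages:

- convergence in probability at each candidate matrix $A$;
- stochastic equicontinuity in $A$, through bounds on matrix derivatives;
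- uniform convergence, through a weak convergence theorem (Wichura, 1971);
- passage to $L_1$, through uniform integrability.

The argument is given for the estimated risk and then adapted to the loss. We know of no other proof under the same assumptions.

Section 4 replaces these stages by one deterministic inequality. The loss and the estimated risk are two cases of a single formula. Their deviation from the risk is linear in three random quantities, none of which depends on $A$. The supremum over $A$ can therefore be bounded before any probability is used, and what remains is to bound three expectations. Sections 2 and 3 identify the estimators (4) and the risks (5) by one calculation. Section 5 removes the bound on $M$ from Theorem 4.2 for these estimators, when the variance estimator permits it.

The tools are familiar. Selection by estimated quadratic risk goes back to Mallows (1973). Splitting a quadratic loss into terms linear and quadratic in the noise, and comparing the minimizers of two nearby criteria, are standard in that literature; see Li (1987) and Beran and Dümbgen (1998). Separate expansions of the loss and the estimated risk already appear in Beran (2008a), and his analysis of the variance estimator bounds $p^{-1}X'X-p^{-1}M'M-\sigma^2I$ in norm under fourth moments. Closely related adaptive affine shrinkage estimators are studied in Beran (1999, 2008b). Our contribution is to merge the two expansions and to observe that norm bounds alone, under second moments, prove the full theorem.

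## 2 ORACLE ESTIMATORS

The candidates for estimating $M$ are the matrices $XA$ with $A$ symmetric and $q\times q$. For a symmetric matrix $\Omega$ and a number $s$, define

$$r(A,\Omega,s)=q^{-1}\operatorname{tr}[sA^2+(I-A)^2\Omega]. \tag{6}$$

Since $XA-M=M(A-I)+EA$, the risk of $XA$ is $r(A)=r(A,W,\sigma^2)$, where $W=p^{-1}M'M$.

Four compact classes of symmetric matrices will be used:

- $\mathcal A$, those with all entries in $[-1,1]$;
- $\mathcal A_S\subset\mathcal A$, those with all eigenvalues in $[0,1]$;
- $\mathcal A_P\subset\mathcal A_S$, the orthogonal projections;
- $\mathcal A_P(k)\subset\mathcal A_P$, the orthogonal projections of rank $k$.

The *oracle* estimator for a class is $X\tilde A$, where $\tilde A$ minimizes $r$ over that class. The next theorem is stated so that it also serves in Section 3.

**THEOREM 2.1.** *Let $s\ge0$ and $\Omega=\sum_j w_jz_jz_j'$, where $z_1,\dots,z_q$ are orthonormal and $w_1\ge\dots\ge w_q\ge-s$. Then $r(\cdot,\Omega,s)$ is minimized by $\sum_jf_jz_jz_j'$, where*

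*a) over $\mathcal A_S$, $f_j=w_j/(s+w_j)$ if $w_j>0$, and $f_j=0$ otherwise;*

*b) over $\mathcal A_P$, $f_j=1\{w_j>s\}$;*

*c) over $\mathcal A_P(k)$, $f_j=1\{j\le k\}$.*

*In each case the minimum is $q^{-1}\sum_j[sf_j^2+w_j(1-f_j)^2]$.*

*Proof.* For $A\in\mathcal A_S$, put $a_j=z_j'Az_j\in[0,1]$. Computing the trace in the basis $\{z_j\}$ gives

$$q\,r(A,\Omega,s)=\sum_j\big[(s+w_j)|Az_j|^2-2w_ja_j+w_j\big]. \tag{7}$$

Because $|Az_j|\ge a_j$ and $s+w_j\ge0$, the $j$-th term is at least $sa_j^2+w_j(1-a_j)^2$. Equality holds when $A$ is diagonal in this basis. Minimizing each quadratic over $[0,1]$ proves a).

For a projection, $|Az_j|^2=a_j$, so the $j$-th term equals $w_j+(s-w_j)a_j$. This proves b). It also proves c), since there $\sum_ja_j=k$ and the coefficients $s-w_j$ are nondecreasing. □

The argument for c) is the usual one for the maximum principle of Fan (1949). Taking $s=\sigma^2$, $z_j=v_j$ and $w_j=l_j^2/p$ yields

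$$\min_{\mathcal A_S}r=r_{TS},\qquad \min_{\mathcal A_P}r=r_{TLS}. \tag{8}$$

The inclusion $\mathcal A_P\subset\mathcal A_S$ gives $r_{TS}\le r_{TLS}$.

## 3 ADAPTIVE ESTIMATORS

### 3.1 Minimizing estimated risk

The *estimated risk* of $XA$ is

$$\hat r(A)=r(A,\hat W,\hat\sigma^2),\qquad \hat W=p^{-1}X'X-\hat\sigma^2I. \tag{9}$$

An *adaptive* estimator for a class is $X\hat A$, where $\hat A$ is a measurable minimizer of $\hat r$ over that class.

**THEOREM 3.1.** *The estimators $\hat M_{TS}$, $\hat M_{TLS}$ and $\hat M_{TLS}(k)$ are adaptive estimators for $\mathcal A_S$, $\mathcal A_P$ and $\mathcal A_P(k)$ respectively.*

*Proof.* Apply Theorem 2.1 with $s=\hat\sigma^2$, $z_j=\hat v_j$ and $w_j=\hat l_j^2/p-\hat\sigma^2\ge-s$. The conditions $w_j>0$ and $w_j>s$ become $\hat\pi_j>0$ and $\hat\pi_j>1/2$. When $w_j>0$, we have $w_j/(s+w_j)=\hat\pi_j$. Finally, $X\sum_jf_j\hat v_j\hat v_j'=\sum_jf_j\hat l_j\hat u_j\hat v_j'$. □

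### 3.2 Relation to the Efron–Morris estimator

As Beran (2008a) explains, $\hat M_{TS}$ is a positive-part relative of the estimator $X[I-(p-q-1)\sigma^2(X'X)^{-1}]$ of Efron and Morris (1972). For Gaussian errors, known $\sigma^2$ and $p>q+1$, Matsuda (2022, Corollary 3.1) gives a short proof that the Efron–Morris estimator has risk at most $r_{TS}+2\sigma^2(q+1)/p$ for every $M$. This rate is faster than those obtained below. His proof starts from an exact Gaussian risk formula, and it does not address other error laws, TLS, or the convergence of loss and estimated risk.

## 4 ASYMPTOTIC THEORY

### 4.1 Limit theorems

Throughout this section $q$ is fixed and $p\to\infty$. The assumptions are those of Beran (2008a).

**A1** The vectors $e_i$ are i.i.d. from a fixed law with mean $0$ and covariance $\sigma^2I$, where $0<\sigma^2<\infty$.

**A2** For each finite $c>0$, $\ \sup_{p^{-1}|M|^2\le c}\mathbb E|\hat\sigma^2-\sigma^2|\to0$.

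**THEOREM 4.1.** *Assume A1 and A2. Whether $T(A)=L(XA,M)$ or $T(A)=\hat r(A)$, each finite $c>0$ satisfies*

$$\lim_{p\to\infty}\ \sup_{p^{-1}|M|^2\le c}\mathbb E\Big[\sup_{A\in\mathcal A}|T(A)-r(A)|\Big]=0. \tag{10}$$

**THEOREM 4.2.** *Assume A1 and A2. Let $X\tilde A$ and $X\hat A$ be oracle and adaptive estimators for a nonempty closed class $\mathcal C\subset\mathcal A$. Let $Z$ be any one of*

$$L(X\hat A,M),\quad R(X\hat A,M,\sigma^2),\quad \hat r(\hat A),\quad r(\hat A),\quad L(X\tilde A,M). \tag{11}$$

*Then each finite $c>0$ satisfies*

$$\lim_{p\to\infty}\ \sup_{p^{-1}|M|^2\le c}\mathbb E|Z-r(\tilde A)|=0. \tag{12}$$

*By the triangle inequality, the same limit holds for the difference of any two quantities in (11).*

The choices $\mathcal C=\mathcal A_S$ and $\mathcal C=\mathcal A_P$ give all assertions of Beran's Theorem 4.2. By (8) and Theorem 3.1, they also give the risk approximations (5). Applying the theorem to each of the $q+1$ classes $\mathcal A_P(k)$, whose union is $\mathcal A_P$, shows that $\min_kR(\hat M_{TLS}(k),M,\sigma^2)-r_{TLS}\to0$ with the same uniformity.

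*Variance estimation.* Beran proposed $\hat\sigma^2_{SSV}=\hat l_q^2/p$ for use without replication. The next result recovers his Theorem 4.3 and shows that its $L_1$ part needs no fourth moments.

**THEOREM 4.3.** *Assume A1 and let $c>0$ be finite. Uniformly over $p^{-1}|M|^2\le c$, the difference $\hat\sigma^2_{SSV}-\sigma^2-l_q^2/p$ tends to zero in $L_1$, and also in $L_2$ if $\mathbb E|e_1|^4<\infty$. With $\hat\sigma^2=\hat\sigma^2_{SSV}$, limits (10) and (12) hold without A2 when $M$ is further restricted by $l_q^2/p\le\eta_p$, for any sequence $\eta_p\downarrow0$.*

### 4.2 Proofs

*Proof of Theorem 4.1.* Put $B=A-I$. Let $C=A$ if $T$ is the loss, and $C=B$ if $T$ is the estimated risk. In both cases, definitions (2), (6) and (9) read

$$pq\,T(A)=|MB+EC|^2+p\hat\sigma^2(|A|^2-|C|^2),\qquad pq\,r(A)=|MB|^2+p\sigma^2|A|^2. \tag{13}$$

Set $D=p^{-1}E'E-\sigma^2I$, so that $|EC|^2=p\sigma^2|C|^2+p\langle C,DC\rangle$. Expanding the square in (13) and subtracting gives

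$$q\,[T(A)-r(A)]=2p^{-1}\langle B,M'EC\rangle+\langle C,DC\rangle+(\hat\sigma^2-\sigma^2)(|A|^2-|C|^2). \tag{14}$$

For $A\in\mathcal A$, each of $|A|$, $|B|$, $|C|$ is at most $2q$. The Cauchy–Schwarz inequality therefore yields

$$\sup_{A\in\mathcal A}|T(A)-r(A)|\le\epsilon:=4q\big(2p^{-1}|M'E|+|D|+|\hat\sigma^2-\sigma^2|\big). \tag{15}$$

It remains to see that $\mathbb E\epsilon\to0$ uniformly over $p^{-1}|M|^2\le c$. The matrix $M'E=\sum_im_ie_i'$ is a sum of independent centered terms, so

$$\mathbb E\big(p^{-1}|M'E|\big)^2=p^{-2}q\sigma^2|M|^2\le q\sigma^2c/p. \tag{16}$$

The matrix $D$ does not involve $M$. It is the centered average of the i.i.d. integrable matrices $e_ie_i'$, so $\mathbb E|D|\to0$ by the $L_1$ law of large numbers. Assumption A2 handles the third term. □

For completeness, the law of large numbers used here follows by splitting each $e_ie_i'$ according to whether its norm $|e_i|^2$ exceeds $t$. Bounding the truncated part by its variance and the rest by the triangle inequality gives

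$$\mathbb E|D|\le tp^{-1/2}+2\,\mathbb E\big[|e_1|^2\,1\{|e_1|^2>t\}\big], \tag{17}$$

which tends to zero for $t=p^{1/4}$.

*Proof of Theorem 4.2.* By (15) and the minimizing properties of $\tilde A$ and $\hat A$,

$$r(\tilde A)\le r(\hat A)\le\hat r(\hat A)+\epsilon\le\hat r(\tilde A)+\epsilon\le r(\tilde A)+2\epsilon. \tag{18}$$

Thus $r(\hat A)$ and $\hat r(\hat A)$ lie within $2\epsilon$ of $r(\tilde A)$. By (15) for the loss, $L(X\hat A,M)$ and $L(X\tilde A,M)$ lie within $3\epsilon$ of $r(\tilde A)$. Taking expectations, which also covers the risk, gives $\mathbb E|Z-r(\tilde A)|\le3\,\mathbb E\epsilon$ for every $Z$ in (11). □

*Proof of Theorem 4.3.* The smallest eigenvalue of a symmetric matrix is the minimum of its quadratic form over unit vectors. The smallest eigenvalues of $p^{-1}X'X$ and $W+\sigma^2I$ hence differ by at most the norm of the difference $D+p^{-1}(M'E+E'M)$. That is,

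$$|\hat\sigma^2_{SSV}-\sigma^2-l_q^2/p|\le|D|+2p^{-1}|M'E|. \tag{19}$$

Use (16) and (17) for the $L_1$ limit. Use (16) and $\mathbb E|D|^2\le\mathbb E|e_1|^4/p$ for the $L_2$ limit. On the restricted set of $M$, these bounds give $\mathbb E\epsilon\to0$ uniformly, which is all that the two preceding proofs require. □

The same bounds give uniformity in the variance. Suppose that $e_i=\sigma\xi_i$ with the law of $\xi_i$ fixed, and that A2 holds uniformly over $0<\sigma^2\le b$. Then (10) and (12) hold uniformly over this range too, because $\mathbb E|D|$ is proportional to $\sigma^2$.

## 5 FURTHER RESULTS

The proof of Theorem 4.2 needs a bound on $|T(A)-r(A)|$ only at $\tilde A$ and $\hat A$. At these two matrices the bias $M(A-I)$ is controlled by the noise level, however large $M$ may be. This leads to a finite-sample bound, which applies in particular to $\hat M_{TS}$ and $\hat M_{TLS}$.

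**THEOREM 5.1.** *Assume A1, and let $\mathcal C$ be a closed subset of $\mathcal A_S$ that contains $I$. Put $\beta=\mathbb E|\hat\sigma^2-\sigma^2|$. For all $p\ge q$, every $M$ and every $Z$ in (11),*

$$\mathbb E|Z-r(\tilde A)|\le3q^{-1/2}\,\mathbb E|D|+18\sigma^2(q/p)^{1/2}+9\beta. \tag{20}$$

*If each component of $e_1$ has fourth moment at most $\mu$, the right side is at most $21(\mu q/p)^{1/2}+9\beta$.*

For fixed $q$, the restriction $p^{-1}|M|^2\le c$ can therefore be dropped from (12) for such classes whenever $\sup_M\beta\to0$. This holds, for example, when $\sigma^2$ is known. If in addition $\mu$ stays bounded, then $q$ may grow with $p$, provided $q/p\to0$.

*Proof.* Let $U=[u_1,\dots,u_q]$, so that $M=UU'M$. For $A\in\mathcal A_S$, the matrices $A$, $B$ and $C$ have spectral norm at most 1. Hence $|A|^2,|C|^2\le q$ and

$$|\langle B,M'EC\rangle|=|\langle U'MB,U'EC\rangle|\le|MB|\,|U'E|,\qquad |\langle C,DC\rangle|=|\langle C^2,D\rangle|\le q^{1/2}|D|.$$

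Put $\tilde B=\tilde A-I$, $\hat B=\hat A-I$ and $H=\max(|M\tilde B|,|M\hat B|)$. By (14), at both $A=\tilde A$ and $A=\hat A$,

$$|T(A)-r(A)|\le\epsilon_1:=2(pq)^{-1}H\,|U'E|+q^{-1/2}|D|+|\hat\sigma^2-\sigma^2|. \tag{21}$$

To bound $H$, compare each minimizer with $I$ in (13). From $r(\tilde A)\le r(I)=\sigma^2$ we get $|M\tilde B|^2\le pq\sigma^2$. From $\hat r(\hat A)\le\hat r(I)=\hat\sigma^2$ we get $|X\hat B|^2\le2pq\hat\sigma^2$, and so

$$|M\hat B|^2\le2|X\hat B|^2+2|E\hat B|^2\le4pq\hat\sigma^2+2|E|^2.$$

It follows that $\mathbb EH^2\le pq(7\sigma^2+4\beta)$. As in (16), $\mathbb E|U'E|^2=q^2\sigma^2$. By the Cauchy–Schwarz inequality and $q\le p$, the first term of $\epsilon_1$ has expectation at most

$$2(q/p)^{1/2}\sigma(7\sigma^2+4\beta)^{1/2}\le(q/p)^{1/2}(6\sigma^2+2\beta)\le6\sigma^2(q/p)^{1/2}+2\beta.$$

The proof of Theorem 4.2, with $\epsilon_1$ in place of $\epsilon$, now gives (20). The last assertion follows from $\mathbb E|D|^2\le\mathbb E|e_1|^4/p\le q^2\mu/p$ and $\sigma^2\le\mu^{1/2}$. □
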